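# Which State Price Densities Can Stochastic Volatility Generate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the state price densities that arise at a single maturity from stochastic volatility models. In these models the price is continuous, volatility has arbitrary dynamics, and a fixed share of return variance comes from noise that is independent of volatility. We prove that every such density of the log return extends analytically to a double cone with vertex at the forward, where it satisfies an explicit inequality. The opening of the cone depends only on the bound on the return–volatility correlation, and the inequality holds on no wider cone. We then prove the converse for positive densities with regular tails of a common order between exponential and Gaussian and a finite price moment of order above one. Such a density is generated exactly by a model with a constant correlation in $(-1,1)$ if and only if it satisfies the inequality on some cone. It follows that every SVI smile with a positive density and wing slopes in $(0,2)$ is an exact stochastic volatility smile at finite maturity. Without any tail condition, we also show that within this model class the strikes in any neighborhood of the forward identify the whole density, and that the curvature of one smile bounds the absolute correlation from below.

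**Keywords:** state price density, stochastic volatility, leverage effect, identification, Skorokhod embedding.
**JEL codes:** C14, C58, G13.

## 1 Introduction

The state price density (SPD) at a given maturity summarizes the prices of all European claims expiring on that date. One way to obtain it is to fit a stochastic volatility model. Another is to estimate it directly from a cross-section of options, with a smoothness condition in place of the model. Lu and Qu (2021) take the second route. Their key condition restricts the tails and the Hermite coefficients of the density, and they support it by numerical calculations in four parametric models. They also show that, under Lipschitz continuity alone, the SPD is not identified outside the range of strikes. Their analysis raises a more basic question: what does stochastic volatility itself, with no parametric form, imply about an SPD?

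The answer is classical at the two extremes of the correlation $\rho$ between returns and volatility. If $\rho=0$, the model mixes Black–Scholes densities (Hull and White, 1987). An SPD $f$ of the log return is then attainable exactly when $e^{x/2}f(x)$ is a completely monotone function of $x^2$, by the theory of normal scale mixtures (Schoenberg, 1938; Andrews and Mallows, 1974). If $|\rho|=1$, every SPD is attainable by Skorokhod embedding (e.g., Bass, 1983). Applications lie between these extremes. The current paper treats the intermediate case and makes three contributions.

First, it finds a restriction obeyed by every model whose correlation is bounded in absolute value by $\rho<1$. The SPD is analytic on the cone $|\mathrm{Im}\,z|<\sqrt{1-\rho^2}\,|\mathrm{Re}\,z|$, and its complex values are bounded by a power of its real values (Theorem 1). Volatility may be rough, non-Markovian or discontinuous, and it may be arbitrarily close to zero.

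Second, it shows that this is the only restriction, provided that the density is positive with regular tails (Assumption 1). Any such density that satisfies the inequality on some cone is the exact SPD of a model with constant correlation in $(-1,1)$ (Theorem 2). This is the main result.

Third, it draws the consequences for identification, for estimation, and for specifications in common use.

Earlier work on the correlated case falls into two groups. The first derives properties of given models. Romano and Touzi (1997) and Willard (1997) show that the return is conditionally normal, which is our starting point. Renault and Touzi (1996) and Carr and Lee (2009) relate the symmetry of the smile to zero correlation. Del Baño Rollin, Ferreiro-Castilla, and Utzet (2010) prove that the Heston density is smooth. Gatheral and Jacquier (2011) identify the large-maturity limit of the Heston smile as an SVI curve. The second group fits a prescribed SPD by letting the price level enter the volatility (Dupire, 1994) or its drift (Henry-Labordère, 2019). Within the class of Assumption 1, our results say exactly when a single smile can be fitted with $|\rho|<1$ and without such feedback. We know of no earlier criterion of this kind.

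The proofs borrow three devices. These are the slicing argument for self-normalized martingales (see de la Peña, Lai, and Shao, 2009), the inversion of a Gaussian convolution along vertical lines (Hirschman and Widder, 1955), and the embedding of Bass (1983). Bounds on the duration of that embedding are studied by Ankirchner, Hobson, and Strack (2015).

Section 2 defines the models and the criterion. Section 3 states the results, Section 4 applies them, and Section 5 concludes. The proofs are in the appendix.

## 2 The models and the criterion

Fix a maturity $T$, and let $X$ be the logarithm of the terminal price divided by the forward price. An SPD is a probability density $f$ for $X$ with $\int e^xf(x)dx=1$. Densities that agree almost everywhere are identified. We write $\varphi_t$ for the $N(0,t)$ density, viewed as an entire function, and $\langle x\rangle=\max(1,|x|)$.

### 2.1 Stochastic volatility models

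**Definition 1** *Let $0\le\rho<1$. A stochastic volatility (SV) model with correlation bound $\rho$ is given by*

$$X=-\frac12\int_0^T\sigma_t^2dt+\int_0^T\sigma_t\left(\rho_t\,dW_t+\sqrt{1-\rho_t^2}\,dB_t\right).\tag{1}$$

*Here $W$ is a Brownian motion in a filtration $(\mathcal G_t)$, the processes $\sigma_t$ and $\rho_t$ are $(\mathcal G_t)$-progressive, $|\rho_t|\le\rho$, and $B$ is a Brownian motion independent of $\mathcal G_T$. We require $0<\int_0^T\sigma_t^2dt<\infty$ almost surely and $Ee^X=1$.*

Put $\bar\rho=\sqrt{1-\rho^2}$ and

$$V_t=\int_0^t\sigma_u^2du,\qquad M_t=\int_0^t\rho_u\sigma_udW_u,\qquad A_t=V_t-[M]_t\ge\bar\rho^2V_t .$$

We omit the subscript when $t=T$. Conditioning on $\mathcal G_T$ gives

$$f(x)=E\,\varphi_A(x-M+V/2).\tag{2}$$

This formula alone implies no smoothness, because $A$ can be arbitrarily small. The restriction comes from the martingale property of $M$, which makes a large $|M|$ unlikely when $A$ is small.

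### 2.2 The criterion

For $s>0$, let $\mathcal C_s=\{a+ib:|b|<s|a|\}$. This cone has two components and excludes the origin. When $f$ extends to it, define

$$q(a+ib)=|a|\,e^{a/2}\,|f(a+ib)|.$$

**Condition H** *There are $s>0$ and $L<\infty$ such that $f$ extends analytically to $\mathcal C_s$, and on $\mathcal C_s$,*

$$q(a+ib)\le L\,q(a)^{1-b^2/(s^2a^2)}.\tag{3}$$

The following assumption is needed only for the sufficiency of Condition H.

**Assumption 1** *There are $\kappa\in[1,2]$, a function $U\in C^2(\mathbb R)$, and positive constants $c,C$ such that:*

*(i) $c\le fe^{U}\le C$;*

*(ii) $|U'(x)|\le C\langle x\rangle^{\kappa-1}$ and $|U''(x)|\le C\langle x\rangle^{\kappa-2}$, and $xU'(x)\ge c|x|^\kappa$ for large $|x|$;*

*(iii) $\int e^{(1+c)x}f(x)dx<\infty$.*

### 2.3 Discussion

(I1) The filtration $(\mathcal G_t)$ can carry any number of factors, including jumps in volatility. Definition 1 covers the Heston, Hull–White, lognormal SABR, Bergomi, rough Heston and rough Bergomi models, whenever the price is a martingale and the correlation is imperfect. It excludes price jumps and dependence of volatility on $B$.

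(I2) Assumption 1 restricts the size of $f$ and not its smoothness. It holds if $f$ is locally bounded above and away from zero, satisfies (iii), and has tails comparable to $|x|^{d_1}\exp(-d_2|x|^\kappa+d_3|x|^{\kappa'})$ with $d_2>0$ and $\kappa'<\kappa$. The constants, except $\kappa$, may differ between the tails. The case $\kappa=1$ gives power tails for the price, and $\kappa=2$ gives lognormal tails.

(I3) Under Assumption 1, Condition H holds if $f$ is analytic on some cone and satisfies there

$$|f(a+ib)|\le Cf(a)\exp\left(Cb^2\langle a\rangle^{\kappa-2}\right).\tag{4}$$

To see this, note that $\log(1/q(a))\ge c\langle a\rangle^\kappa-C$. For $\kappa=1$ this uses $U(a)\ge a-C$, which follows from (iii) and the boundedness of $U'$. Hence (4) implies (3) for small $s$.

## 3 Properties of the state price density

### 3.1 The characterization

**Theorem 1** *(i) Let $f$ be the SPD of an SV model with correlation bound $\rho$. Then $f$ extends analytically to $\mathcal C_{\bar\rho}$. For every $s\in(0,\bar\rho)$ and $a+ib\in\mathcal C_s$,*

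$$q(a+ib)\le L_s^{\theta}\,q(a)^{1-\theta},\qquad\theta=\frac{b^2}{s^2a^2},\qquad L_s=\frac{5}{\bar\rho\,(1-s^2/\bar\rho^2)^{3/2}}.\tag{5}$$

*(ii) If $|b|>\bar\rho|a|$, then $|f(a+ib)|$ is unbounded over the SV models that have constant correlation $\rho$ and an entire SPD.*

Expanding (5) to second order in $b$ gives

$$-(\log f)''(a)\le\frac{2\log(L_s/q(a))}{s^2a^2}.$$

This limits how sharp a mode away from the forward can be, such as the second mode that Lu and Qu (2021) report in the left tail.

**Theorem 2** *Let $f$ be an SPD satisfying Assumption 1. The following statements are equivalent.*

*(a) $f$ is the SPD of an SV model with some correlation bound $\rho<1$.*

*(b) $f$ satisfies Condition H.*

*(c) There is $\rho_0<1$ such that, for every $\rho$ with $\rho_0\le|\rho|<1$, $f$ is the SPD of an SV model with constant correlation $\rho$.*

The fit in (c) is exact at all strikes. The theorem does not determine the smallest $\rho_0$, and the volatility process it constructs is in general path dependent.

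Assumption 1 cannot simply be removed. The density proportional to $e^{-x^4}$, translated to have the correct forward, satisfies Condition H by the argument in (I3). Yet (2) implies $f(x)\ge ce^{-Cx^2}$ in every SV model.

The proof of (b)$\Rightarrow$(c) has two stages. We first write $f$ exactly as a positive mixture of normal densities. We then stop a Brownian motion at the location of each component, within a time proportional to that component's variance.

### 3.2 Identification from call and put options

Let $O(k)$ be the normalized out-of-the-money price at log strike $k$. It equals $E(e^X-e^k)^+$ for $k>0$ and $E(e^k-e^X)^+$ for $k<0$. By Breeden and Litzenberger (1978), $f=e^{-k}(O''-O')$ away from zero. Put $g(k)=e^{-k/2}O(k)$. In the Black–Scholes model with total variance $w$, this function equals

$$g_{BS}(k,w)=\frac12\int_0^we^{-u/8}\varphi_u(k)\,du\le1 .$$

The implied total variance $w(k)$ solves $g(k)=g_{BS}(k,w(k))$. The restriction on prices involves no unspecified constant.

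**Theorem 3** *In every SV model with correlation bound $\rho$, the function $g$ extends analytically to $\mathcal C_{\bar\rho}$, where*

$$|g(a+ib)|\le g_{BS}\left(\sqrt{a^2-b^2/\bar\rho^2},\;w(a)\right).\tag{6}$$

*In particular, for every $k\ne0$,*

$$-(1-\rho^2)\,(\log O)''(k)\le\frac{\left|(\partial_k\log g_{BS})(k,w(k))\right|}{|k|}.\tag{7}$$

Apart from $\rho$, the terms in (7) depend only on the level, slope and curvature of the smile at $k$. The inequality therefore gives a lower bound on $\rho$ wherever $\log O$ is sufficiently concave.

**Corollary 1** *(i) Suppose two SV models have equal option prices on a set of log strikes with an accumulation point in $(0,\infty)$. Then their SPDs agree on $(0,\infty)$. The same holds for $(-\infty,0)$. In particular, prices on any neighborhood of the forward identify the whole SPD among SV models.*

*(ii) There are two SV models whose SPDs agree on $(0,\infty)$ and differ on $(-\infty,0)$.*

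Thus strikes on both sides of the forward are needed in general, and together they suffice. Part (i) concerns exact prices and does not assert that extrapolation is stable.

Analyticity also extends to the two jump models in Lu and Qu (2021). Add to (1) a constant $d$ and a $\mathcal G_T$-measurable number of i.i.d. nondegenerate normal jumps, independent of $(\mathcal G_T,B)$. On the event of at least one jump, the conditional variance is bounded below, so this event contributes an entire function to $f$. Lemma A.1 applies on its complement. Hence $f$ is analytic on $d+\mathcal C_{\bar\rho}$.

### 3.3 A uniform rate of estimation

**Corollary 2** *Let $I$ be a compact interval of positive length that excludes zero. Suppose $y_i=O(k_i)+\varepsilon_i$ is observed at $n$ equally spaced points spanning $I$, where the errors are uncorrelated with mean zero and bounded variances. For each $\rho<1$, there is a linear series estimator $\hat f$ such that*

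$$E\sup_{x\in I}|\hat f(x)-f(x)|=O\left(n^{-1/2}(\log n)^6\right),$$

*uniformly over SV models with correlation bound $\rho$.*

No smoothness or tail condition is imposed here. For comparison, Lu and Qu (2021) obtain the pointwise rate $n^{-1/7}$ under their coefficient condition, in a setting with an expanding strike range.

## 4 Applications

The SVI ("stochastic volatility inspired") smile is

$$w(k)=a_0+b_0\left\{\varrho(k-k_0)+\sqrt{(k-k_0)^2+\varsigma^2}\right\},\qquad\varsigma>0 .$$

Its wing slopes are $b_\pm=b_0(1\pm\varrho)$.

**Corollary 3** *At any given maturity, each of the following is generated exactly by an SV model with constant correlation in $(-1,1)$:*

*(i) an arbitrage-free SVI smile with $w>0$, $0<b_\pm<2$, and a strictly positive density;*

*(ii) an SPD equal to a normal density times a strictly positive polynomial;*

*(iii) an SPD equal to a finite mixture of normal densities.*

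Part (i) complements Gatheral and Jacquier (2011), where SVI appears as a limit. Part (ii) covers the finite Gauss–Hermite expansions of Lu and Qu (2021), provided they are strictly positive, integrate to one and match the forward. Part (iii) covers the lognormal mixtures of Melick and Thomas (1997).

In the other direction, Theorem 1 excludes any density that fails to be analytic at a point other than the forward. A spline with a genuine knot at such a point is an example. So is a density spliced non-analytically to parametric tails, as in the method of Figlewski (2010).

Analyticity is not sufficient either. Normalize and translate $(2+\sin x)/\cosh 2x$ to obtain an SPD. It satisfies Assumption 1, and it is analytic and bounded on a cone. For large $a$, it has $|f(a+ib)|/f(a)\ge(\sinh b-2)/3$. For fixed $b$, however, (5) would force the upper limit of this ratio as $a\to\infty$ to be at most one. No SV model generates this density.

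## 5 Conclusion

Imperfect correlation between returns and volatility restricts the SPD, whatever the dynamics of volatility. The restriction is an inequality for the analytic continuation of the density to a cone. For densities satisfying Assumption 1, it is also sufficient. Two questions remain open: the smallest correlation compatible with a given SPD, and the characterization for several maturities at once.

## Appendix

Throughout, $Z$ is standard normal with distribution function $\Phi$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants. We use

$$|\varphi_t(a+ib)|=\varphi_t(a)e^{b^2/(2t)},\qquad\ell_t(x):=\varphi_t(x+t/2)=e^{-x/2-t/8}\varphi_t(x).$$

If an integral of analytic functions has a locally bounded integral of moduli, then it is analytic. This follows from the sub-mean value inequality and dominated convergence.

**Lemma A.1** *In an SV model with correlation bound $\rho$, for $0<s<\bar\rho$ and real $a\neq0$,*

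$$E\left[\varphi_A(a-M+V/2)\,e^{s^2a^2/(2A)}\right]\le L_se^{-a/2}/|a|.$$

**Proof of Lemma A.1.** Let $d=1-s^2/\bar\rho^2$. For real $u$, put $\mathcal E_u=\exp(uM-u^2[M]/2)$, so that $E\mathcal E_u\le1$. The inequality $-x^2/(2A)\le-ux+u^2A/2$ gives

$$\exp\left(-\frac{(a-M+V/2)^2}{2A}\right)\le\mathcal E_u\exp\left(-ua+\frac{(u^2-u)V}{2}\right).$$

Fix $w>0$, take $u=1/2+a/w$, and work on the event $\{V\le w\le(1+d/2)V\}$. The last exponent is then at most $-a/2-a^2/(2w)$. Also $A\ge\bar\rho^2w/(1+d/2)$, so $s^2a^2/(2A)\le(1-d/2)a^2/(2w)$. The expectation over this event is therefore at most

$$\sqrt{3/2}\;\bar\rho^{-1}e^{-a/2}\,\varphi_w\left(a\sqrt{d/2}\right).$$

Integrate against $dw/w$. The indicator of the event integrates to $\log(1+d/2)\ge0.4d$, and $\int_0^\infty\varphi_w(x)dw/w=1/|x|$. The result follows because $\sqrt3/0.4<5$. ■

**Proof of Theorem 1.** (i) By Lemma A.1, (2) defines an analytic function on each $\mathcal C_s$ with $s<\bar\rho$. Write $\phi=\varphi_A(a-M+V/2)$. Hölder's inequality gives

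$$|f(a+ib)|\le E\left[\phi^{1-\theta}\left(\phi e^{s^2a^2/(2A)}\right)^\theta\right]\le f(a)^{1-\theta}\left(L_se^{-a/2}/|a|\right)^\theta,$$

which is (5).

(ii) Let $\sigma^2=2u/T$ on $[0,T/2]$, and put $\beta=\sigma W_{T/2}\sim N(0,u)$. On $(T/2,T]$, set $\sigma=0$ with conditional probability $\pi(\beta)$, and $\sigma^2=2/T$ otherwise. The SPD is entire. At $z=a+ib$ it equals $E[\pi(\beta)\varphi_{\bar\rho^2u}(z+u/2-\rho\beta)]$ plus a term of modulus at most $e^{b^2/2}$.

For real $\xi$ and complex $x$,

$$E\left[e^{i\xi\beta}\varphi_{\bar\rho^2u}(x-\rho\beta)\right]=\varphi_u(x)\exp\left(i\xi\rho x-\xi^2\bar\rho^2u/2\right).$$

At $x=z+u/2$ and $\xi=-\rho b/(\bar\rho^2u)$, the modulus is

$$(2\pi u)^{-1/2}\exp\left\{\frac{b^2/\bar\rho^2-(a+u/2)^2}{2u}\right\},$$

which diverges as $u\to0$. Now $e^{i\xi\beta}$ is a combination, with coefficients $\pm1$ and $\pm i$, of the four probabilities $(1\pm\cos\xi\beta)/2$ and $(1\pm\sin\xi\beta)/2$. Hence the largest of the four corresponding values of $|f(z)|$ diverges. ■

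For a measure $\nu(dt,dy)$ on $(0,\infty)\times\mathbb R$, define $f_\nu(x)=\int\ell_t(x-y)\,d\nu$. Equivalently,

$$e^{x/2}f_\nu(x)=\int\varphi_t(x-y)\,e^{y/2-t/8}\,d\nu.\tag{A.1}$$

Call $\nu$ *admissible* if it is a positive multiple of the law of $(\Theta,\beta_\tau-\tau/2)$, where:

- $\beta$ is a Brownian motion in a filtration $(\mathcal F_u)$, and $\tau$ is a finite stopping time;
- $\Theta>0$ is $\mathcal F_\infty$-measurable;
- $\tau\le\gamma^2\Theta$ for some constant $\gamma>0$.

A finite sum of admissible measures is admissible, by randomization at time zero.

**Lemma A.2** *If $\nu$ is admissible and $f_\nu$ is an SPD, then $f_\nu$ satisfies statement (c) of Theorem 2.*

**Proof of Lemma A.2.** Take $0<\rho<1$ with $\rho^2/\bar\rho^2\ge\gamma^2$. Negative $\rho$ is handled by changing the sign of $W$. For $t<T/2$, set

$$j(t)=\frac{t}{T/2-t},\qquad\mathcal G_t=\mathcal F_{j(t)},\qquad dW_t=\frac{d\beta_{j(t)}}{\sqrt{j'(t)}},\qquad\sigma_t=\frac{\sqrt{j'(t)}}{\rho}1\{j(t)\le\tau\}.$$

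Let $\mathcal G_{T/2}=\mathcal F_\infty$, and continue $W$ with independent increments. Given $\mathcal G_{T/2}$, the log return at $T/2$ is $\beta_\tau-\tau/2+N(-A'/2,A')$, where $A'=\tau\bar\rho^2/\rho^2\le\Theta$. Set $\sigma_t^2=2(\Theta-A')/T$ on $[T/2,T]$. Given $\mathcal G_{T/2}$, the variable $X$ is then $\beta_\tau-\tau/2+N(-\Theta/2,\Theta)$. Its density is $f_\nu$. ■

**Lemma A.3** *Let $\nu$ be a probability measure with $\int e^yd\nu=1$ and $\int e^{(1+c)y}d\nu<\infty$ for some $c>0$. Suppose its $y$-marginal has a bounded density $m$. Suppose also that, for some $\kappa\in[1,2]$ and positive $c_0,c,C$:*

*(i) $t\ge c_0\langle y\rangle^{2-\kappa}$ holds $\nu$-almost everywhere;*

*(ii) $m(y)\,\nu(t\ge c_0u^{2-\kappa}\mid y)\ge ce^{-Cu^\kappa}$ whenever $u\ge\langle y\rangle$;*

*(iii) $\int_y^\infty m(\pm x)dx\le Cy^{1-\kappa}m(\pm y)$ for large $y$.*

*Then $\nu$ is admissible.*

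**Proof of Lemma A.3.** Let $\Psi$ be the increasing function for which $\Psi(Z)$ has density $m$. By (ii), $m(y)\ge ce^{-C\langle y\rangle^\kappa}$, so $\Psi$ is locally Lipschitz. By (iii), the tail probabilities of $m$ are at most $Ce^{-c|y|^\kappa}$. Hence $\langle\Psi(x)\rangle^\kappa\asymp\langle x\rangle^2$. Since $\varphi_1(x)\le C\langle x\rangle\Phi(-|x|)$, condition (iii) also gives, almost everywhere,

$$\Psi'(x)=\frac{\varphi_1(x)}{m(\Psi(x))}\le C\langle x\rangle\langle\Psi(x)\rangle^{1-\kappa}\le C\langle x\rangle^{2/\kappa-1}.\tag{A.2}$$

Moreover $|\Psi(x)|\le C\langle x\rangle^2$. The exponential moment and Markov's inequality give $\Psi(x)\le(1-c')x^2/2+C$ for some $c'\in(0,1)$.

Let $\tilde W$ be a Brownian motion on $[0,1]$, and put $Y=\Psi(\tilde W_1)$. The martingale $E[e^Y\mid\tilde W_s]$ starts at one and has volatility $\vartheta(s,\tilde W_s)$, where

$$\vartheta(s,x)=\frac{E[(\Psi'e^\Psi)(x+\sqrt{1-s}\,Z)]}{E[e^{\Psi}(x+\sqrt{1-s}\,Z)]}.$$

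By Jensen's inequality, the denominator is at least $e^{-C\langle x\rangle^2}$. For large $L_1$, the event $\{|Z|>L_1\langle x\rangle\}$ contributes at most $Ce^{-c'L_1^2\langle x\rangle^2/8}$ to the numerator. On its complement we use (A.2). Fixing $L_1$ large enough yields $0\le\vartheta(s,x)\le C\langle x\rangle^{2/\kappa-1}$.

By the Dambis–Dubins–Schwarz theorem, on an enlarged space, $Y=\beta_\tau-\tau/2$ with

$$\tau=\int_0^1\vartheta(s,\tilde W_s)^2ds\le C_1\Xi^{2-\kappa},\qquad\Xi=\sup_{s\le1}\langle\tilde W_s\rangle^{2/\kappa}.$$

Given $Y=y$, we have $|\tilde W_1|\le C\langle y\rangle^{\kappa/2}$, and $\tilde W_s-s\tilde W_1$ is a Brownian bridge. The supremum of its modulus exceeds $x$ with probability at most $2e^{-2x^2}$. Hence, for a large constant $L_2$ and all $u\ge\langle y\rangle$,

$$P(\Xi>L_2u\mid Y=y)\le2e^{-(L_2u)^\kappa/2}\le\nu(t\ge c_0u^{2-\kappa}\mid y).$$

The second inequality uses (ii) and the boundedness of $m$.

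Put $\gamma^2=C_1L_2^{2-\kappa}/c_0$. The last display and (i) show that the law of $\tau/\gamma^2$ given $Y=y$ is stochastically dominated by $\nu(dt\mid y)$. For $\kappa=2$ this holds simply because $\tau/\gamma^2\le c_0$. A conditional quantile coupling, using an independent uniform variable, gives $\Theta\ge\tau/\gamma^2$ with $(\Theta,Y)\sim\nu$. ■

**Proof of Theorem 2.** Theorem 1 gives (a)$\Rightarrow$(b), and (c)$\Rightarrow$(a) is immediate. Assume (b). By Lemma A.2, it suffices to write $f=f_\nu$ with $\nu$ admissible.

Put $p(z)=e^{z/2}f(z)$, $\tilde U(x)=U(x)-x/2$, $\varepsilon=\min(s/4,1/10)$, and

$$\Lambda(x)=|x|^\kappa+\log(e+1/|x|),\qquad\alpha(r)=\frac{r\Lambda'(r)}{2\Lambda(r)}.$$

Then $|\alpha|\le1$, $\alpha\ge0$ on $[1,\infty)$, and $x^2/\Lambda(x)\le\langle x\rangle^{2-\kappa}\le\Lambda(x)$. Because $\log(1/q)\le C\Lambda$ on the real axis, Condition H gives

$$|p(a+ib)|\le Ce^{-\tilde U(a)}\exp\left(C\Lambda(a)b^2/a^2\right),\qquad|b|\le3\varepsilon|a|.\tag{A.3}$$

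We fix six parameters in this order: $\delta_0\le1/128$ small, $\gamma_0\ge1$, $K$ large, $\iota$ small, $\Gamma$ large, and $r_0<1$ small. Constants $c,C$ depend only on $f$. Constants $c_K,C_K$ may also depend on $\delta_0,\gamma_0,K$, but not on $\Gamma$.

*Step 1: a reserve of positive mass.* We first set aside a thin-tailed mixture, which will absorb the signed errors of later steps. Define

$$\pi(t)=\min(t,1)^K\int_1^\infty1\{Kt\le u^{2-\kappa}\}e^{-Ku^\kappa}du,\qquad\lambda(dt,dy)=\iota\,\pi(t)\,\ell_{\gamma_0^2t}(y)\,dt\,dy.$$

If $u\ge1$, $Kt\le u^{2-\kappa}$ and $j\ge1$, then $Ku^\kappa/2+y^2/(2jt)\ge K\langle y\rangle^\kappa/(2j)$. Therefore

$$J_j(y):=\int\pi(t)\varphi_{jt}(y)dt\le C_K\exp\left(-\frac{K\langle y\rangle^\kappa}{2j}\right).\tag{A.4}$$

In the other direction,

$$\pi(t)\ge\min(t,1)^Ke^{-K(u+1)^\kappa}\quad\text{if }u\ge1\text{ and }Kt\le u^{2-\kappa}.\tag{A.5}$$

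Let $\mathsf S$ be the map $(t,y)\mapsto(t^*,y)$, where $t^*=\max(t,\langle y\rangle^{2-\kappa}/K)$, acting on measures by taking images. Put $F(z)=e^{z/2}f_{\lambda/2+\mathsf S\lambda}(z)$. We claim that, for $|b|\le|a|/3$,

$$|F(a+ib)|\le\iota C_K\exp\left(-\frac{K\langle a\rangle^\kappa}{16\gamma_0^2}+Kb^2\langle a\rangle^{\kappa-2}\right).\tag{A.6}$$

The term from $\lambda$ is a mixture of the functions $\varphi_{(1+\gamma_0^2)t}(z)$. It is bounded by $\sqrt2\,\iota J_{2+2\gamma_0^2}(a)$.

For the term from $\mathsf S\lambda$, we have $b^2\le(a-y)^2/2$ if $|y|\le|a|/2$, and $t^*\ge\langle a\rangle^{2-\kappa}/(2K)$ otherwise. In both cases,

$$|\varphi_{t^*}(a+ib-y)|\le\sqrt2\,e^{Kb^2\langle a\rangle^{\kappa-2}}\varphi_{2t^*}(a-y).$$

By (A.1), this term is at most $\sqrt2\,\iota e^{Kb^2\langle a\rangle^{\kappa-2}}$ times

$$J_{2+\gamma_0^2}(a)+\int J_{\gamma_0^2}(y)\,\varphi_{2\langle y\rangle^{2-\kappa}/K}(a-y)\,dy.$$

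Now (A.6) follows from (A.4) and the inequality $\langle y\rangle^\kappa+(a-y)^2\langle y\rangle^{\kappa-2}\ge\langle a\rangle^\kappa/4$. The same bounds show that $F$ is analytic on $\mathcal C_{1/3}$.

Since $p(a)\ge ce^{-C\langle a\rangle^\kappa}$, we can take $K$ large and then $\iota$ small so that $|F(a+ib)|\le\frac12p(a)e^{Kb^2\langle a\rangle^{\kappa-2}}$. By (A.3), the function $h=p-F$ then satisfies

$$h(a)\ge ce^{-\tilde U(a)},\qquad|h(a+ib)|\le Ce^{-\tilde U(a)}\exp\left(C_K\Lambda(a)b^2/a^2\right)\quad(|b|\le3\varepsilon|a|).\tag{A.7}$$

Steps 2–6 treat $h$ on the positive half-line. The negative half-line is treated by reflection. This only changes the signs of the linear terms $x/2$ and $y/2$, which affects none of the estimates.

*Step 2: an analytic partition of unity.* For $r>0$, put $N=\Gamma\Lambda(r)$, $D(\omega)=\omega-1/\omega$, and

$$P_r(z)=-\partial_r\Phi\left(\sqrt ND(z/r)\right)=\frac{\sqrt N}{r}\varphi_1\left(\sqrt ND(z/r)\right)\left[(1-\alpha(r))\frac zr+(1+\alpha(r))\frac rz\right].$$

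For $x>0$, we have $P_r(x)>0$ and $\int_0^\infty P_r(x)dr=1$. Set

$$h_r=P_rh,\qquad v=\delta r^2/N,\qquad\delta\in[\delta_0,2\delta_0].$$

For $y>0$, let $R=\max(y/r,r/y)$. Call a factor *tame* if it is bounded by $C_K(NR)^{C_K}\exp(C_KR^2\Lambda(r))$, and denote any such factor by $\mathcal T$. Products of tame factors are tame. Because $\Lambda(r)=N/\Gamma$ and $N\ge\Gamma$, we have, for any fixed $c'>0$,

$$\mathcal Te^{-c'NR^2}\le1\quad\text{for all }r,y>0,\text{ once }\Gamma\text{ is large.}\tag{A.8}$$

The bound $|\alpha|\le1$ gives $\Lambda(y)\le R^2\Lambda(r)$. Hence fixed powers of $r$, $y$ and $v$, of either sign, are tame. By (A.7) and Cauchy's estimate, so are $h$ and $h'$ at $y+ib$ when $|b|\le2\varepsilon y$.

Let $z=y+ib$ with $|b|\le2\varepsilon y$. Write $\beta=b/y$ in Steps 2–4, and $D=D(y/r)$. Since $\mathrm{Re}\,z^{\pm2}\ge(1-3\beta^2)y^{\pm2}$,

$$\mathrm{Re}\,D(z/r)^2\ge D^2-3\beta^2(D^2+2)\ge0.88D^2-6\beta^2.\tag{A.9}$$

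It follows that, for $0<t\le v$,

$$\left|e^{-ND(z/r)^2/2}\right|e^{-b^2/(4t)}\le e^{-N(D^2/8+\beta^2)}.\tag{A.10}$$

Indeed, if $y\ge r/2$, then $b^2/(4t)\ge4N\beta^2$ because $\delta\le1/64$. If $y<r/2$, then $D^2\ge9/4$ while $4\beta^2\le0.16$.

Finally, $R^2\le D^2+2$ and $|D|\ge|y/r-1|$. So there is $c_1>0$, depending only on $\varepsilon$, such that

$$D^2/8+\beta^2\ge c_1R^2\quad\text{if }|\beta|\ge\varepsilon\text{ or }|y-r|\ge\varepsilon r.\tag{A.11}$$

We take $c_1\le\varepsilon^2/16$ and set $\gamma_0^2=\max\{4/\varepsilon^2,1/(c_1\delta_0)\}$.

*Step 3: an exact signed mixture.* Let $\chi$ be smooth and even, equal to one on $[-\varepsilon,\varepsilon]$, and supported in $[-2\varepsilon,2\varepsilon]$. Put $H(y+ib)=\chi(b/y)h_r(y+ib)$ for $y>0$, and $H=0$ elsewhere. For large $\Gamma$, (A.9) shows that $H$ is smooth on the plane with bounded derivatives. Itô's formula for planar Brownian motion started at a real point $x$ gives

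$$h_r(x)1\{x>0\}=\int u_r(y)\varphi_v(x-y)dy+\int_0^v\!\!\int e_r(t,y)\varphi_t(x-y)\,dy\,dt,\tag{A.12}$$

where

$$u_r(y)=\int H(y+ib)\varphi_v(b)db,\qquad e_r(t,y)=-\frac12\int\Delta H(y+ib)\varphi_t(b)db.$$

Both functions are real by symmetry. Because $h_r$ is harmonic, $\Delta H$ vanishes unless $\varepsilon\le|\beta|\le2\varepsilon$, and it involves only $h_r$, $h_r'$ and derivatives of the cutoff. By (A.10) and (A.11),

$$|e_r(t,y)|\le\mathcal Te^{-c_1NR^2}\,t^{-1/2}e^{-\varepsilon^2y^2/(4t)}.\tag{A.13}$$

In the same way, $|u_r(y)|\le\mathcal Te^{-c_1NR^2}$ when $|y-r|>\varepsilon r$.

*Step 4: positivity near $y=r$.* Let $|y-r|\le\varepsilon r$. On $[r/2,2r]$, define $Q(x)=ND(x/r)^2/2+\tilde U(x)$. Assumption 1 gives $|Q'|\le CN/r$ and $|Q''|\le CN/r^2$. For small $\delta_0$, the map $x\mapsto y+vQ'(x)$ is therefore a contraction of this interval. Its fixed point $\xi$ satisfies $|\xi-y|\le C\delta r\le\varepsilon y/2$. By strict concavity,

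$$G:=Q(\xi)-\frac{(\xi-y)^2}{2v}=\max_{r/2\le x\le2r}\left\{Q(x)-\frac{(x-y)^2}{2v}\right\}\ge\tilde U(y).\tag{A.14}$$

The part of $u_r(y)$ with $|b|>\varepsilon y$ is at most $\mathcal Te^{-c_1NR^2}$ in modulus. The rest is the contour integral

$$\frac1{i\sqrt{2\pi v}}\int_{y-i\varepsilon y}^{y+i\varepsilon y}h_r(z)\,e^{(z-y)^2/(2v)}dz.$$

Move the segment to $\mathrm{Re}\,z=\xi$. On the two horizontal sides, $\mathrm{Re}(z-y)^2\le-\frac34(\mathrm{Im}\,z)^2$ and $|\mathrm{Im}\,z|/\mathrm{Re}\,z\in[\varepsilon/2,2\varepsilon]$. By (A.10), these sides contribute at most $\mathcal Te^{-N\varepsilon^2/4}\le\mathcal Te^{-c_1NR^2}$. Since $(\xi-y)/v=Q'(\xi)$, the new segment contributes the real number

$$\mu_r(y)=h_r(\xi)e^{(\xi-y)^2/(2v)}\int_{|b|\le\varepsilon y}\psi(ib)\varphi_v(b)db,\qquad\psi(\zeta)=\frac{h_r(\xi+\zeta)}{h_r(\xi)}e^{Q'(\xi)\zeta}.$$

Take $\Gamma\ge C_K$. For $a+ib$ within distance $\varepsilon y$ of $\xi$, (A.7) and (A.9) give

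$$|h_r(a+ib)|\le C\frac{\sqrt N}re^{-Q(a)+CNb^2/r^2},\qquad h_r(\xi)\ge c\frac{\sqrt N}re^{-Q(\xi)}.$$

With the bound on $Q''$, this yields $|\psi(\zeta)|\le Ce^{CN|\zeta|^2/r^2}$ for $|\zeta|\le\varepsilon y$. Also $\psi(0)=1$. Apply the Schwarz lemma on the disc of radius $r/\sqrt N$, which is less than $\varepsilon y$ for large $\Gamma$, and use the preceding bound outside that disc. We obtain

$$|\psi(ib)-1|\le C\frac{\sqrt N|b|}re^{CNb^2/r^2},\qquad|b|\le\varepsilon y.$$

Because $Nv/r^2=\delta$, the integral in $\mu_r(y)$ is $1+O(\sqrt\delta)$. It lies in $[1/2,2]$ for small $\delta_0$. Therefore

$$\mu_r(y)\asymp\frac{\sqrt N}re^{-G}>0,\qquad|y-r|\le\varepsilon r.\tag{A.15}$$

Set $\mu_r(y)=0$ for other $y$. Then, for all $y>0$,

$$|u_r(y)-\mu_r(y)|\le\mathcal Te^{-c_1NR^2}.\tag{A.16}$$

*Step 5: the errors are dominated by the reserve.* Average (A.12) over $\delta$ uniform on $[\delta_0,2\delta_0]$. Then $v$ has the tame density $N/(\delta_0r^2)$. The errors $e_r$ and $u_r-\mu_r$ together become a mixture of $\varphi_t(x-y)$ with a signed density in $(t,y)$. This density is supported on $t\le2\delta_0r^2/N$, and its modulus is at most

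$$\mathcal Te^{-c_1NR^2/2}\min(t,1)^K\varphi_{\gamma_0^2t}(y).\tag{A.17}$$

For $e_r$, this follows from (A.13), from $\gamma_0^2\ge4/\varepsilon^2$, and from $e^{-\varepsilon^2y^2/(8t)}\le\min\{1,C_K(t/y^2)^K\}$. For $u_r-\mu_r$, it follows from (A.16), because powers of $t=v$ are tame and $y^2/(\gamma_0^2v)\le c_1NR^2$.

In view of (A.1), multiply all weights by $e^{-y/2+t/8}$. For $\Gamma\ge K$, the support satisfies $Kt\le\langle r\rangle^{2-\kappa}\le\Lambda(r)$. So (A.5) applies with $u=\langle r\rangle$, and the factors $e^{K(\langle r\rangle+1)^\kappa}$, $e^{(1+\gamma_0^2)t/8}$ and $1/\iota$ are tame. By (A.8) and (A.17), the error from piece $r$ is bounded by $e^{-c_1N/4}\lambda$. Moreover, $\int_0^\infty e^{-c_1\Gamma\Lambda(r)/4}dr\to0$ as $\Gamma\to\infty$.

Integrate over $r$ and add the two half-lines. The errors are absolutely integrable and the main terms are positive, so Fubini's theorem applies. For large $\Gamma$ we obtain

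$$f=f_\nu,\qquad\nu=\tfrac12\lambda+\mathsf S\lambda+\eta+\mu,\qquad|\eta|\le\lambda/8.\tag{A.18}$$

On $y>0$, the positive measure $\mu$ is the image of $\mu_r(y)e^{-y/2+v/8}\,dy\,dr\,d\delta/\delta_0$ under $(y,r,\delta)\mapsto(v,y)$. Thus $\nu\ge0$. Integrating (A.18) against $1$, $e^x$ and $e^{(1+c)x}$ shows that $\int d\nu=\int e^yd\nu=1$ and $\int e^{(1+c)y}d\nu<\infty$.

*Step 6: the tails of $\mu$.* Write $y=\omega r$ and $G^*(r,\omega,\delta)=G+y/2-v/8$. By (A.15), the $y$-marginal of $\mu$ has density

$$m_1(y)\asymp\frac1{\delta_0}\int_{\delta_0}^{2\delta_0}\!\!\int_{1-\varepsilon}^{1+\varepsilon}\left.\left(\sqrt Ne^{-G^*}\right)\right|_{r=y/\omega}d\omega\,d\delta.\tag{A.19}$$

By (A.14), $G$ is the maximum over $x\in[1/2,2]$ of $N\{D(x)^2/2-(x-\omega)^2/(2\delta)\}+\tilde U(rx)$. The maximizer is interior and nondegenerate. At fixed $(\omega,\delta)$, the envelope theorem gives

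$$r\partial_rG^*=2\alpha(r)\{G-\tilde U(\xi)\}+\xi U'(\xi)+\frac{y-\xi}2-\frac{(1-\alpha(r))v}4.$$

Let $r\ge1$, so that $0\le\alpha(r)\le1$. By (A.14), $G-\tilde U(\xi)\ge\tilde U(y)-\tilde U(\xi)\ge-C\delta r^\kappa$. The last two terms are also $O(\delta r^\kappa)$, since $\kappa\ge1$. Hence $r\partial_rG^*\ge cr^\kappa$ for large $r$, provided $\delta_0$ is small. By (A.19), for large $y$ and all $y'\ge y$,

$$m_1(y')\le C\,\frac{y'}{y}\,e^{-c(y'^\kappa-y^\kappa)}m_1(y),\quad\text{and so}\quad\int_y^\infty m_1\le Cy^{1-\kappa}m_1(y).\tag{A.20}$$

We also need a lower bound. We have $v|Q'(\xi)|\le C\delta(|\xi-r|+r/\Gamma)$. So $|\omega-1|\le1/\Gamma$ implies $|\xi-r|\le3r/\Gamma$, and then $G^*\le Q(\xi)+y/2\le C\Lambda(r)$. Thus, for large $y$,

$$m_1(y)\ge c\,\Gamma^{-1}e^{-C_2y^\kappa},\tag{A.21}$$

where $C_2$ depends only on $f$. We may therefore require in Step 1 that $K/(2\gamma_0^2)\ge C_2+2$.

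*Step 7: admissibility.* Split $\mu=\mu^0+\mu^1$ according to whether $r<r_0$ or $r\ge r_0$, on both half-lines.

For $r<r_0$, (A.14) and (A.15) bound the weight $\mu_r(y)e^{-y/2+v/8}$ by $C\sqrt N/r$. Put $\tau_r=4\Gamma v/\delta_0$, which lies between $4r^2/\Lambda(r)$ and $8r^2/\Lambda(r)$. For $|y|\le2r$,

$$\ell_{\tau_r}(y)\ge c\frac{\sqrt{\Lambda(r)}}re^{-\Lambda(r)/2}\ge c\frac{\sqrt{\Lambda(r)}}r\sqrt r.$$

So the weight is at most $C\sqrt{\Gamma/r}\,\ell_{\tau_r}(y)$.

Now draw a half-line and a pair $(r,\delta)$ from the measure $C\sqrt{\Gamma/r}\,dr\,d\delta/\delta_0$ on $r<r_0$. Its total mass is $O(\sqrt{\Gamma r_0})$. Run a Brownian motion with drift $-1/2$ until time $\tau_r$. Stop there with probability equal to the ratio of the weight to its bound, and set $\Theta=v$. Otherwise draw $\Theta$ uniformly from $[1/(2K),1/K]$ and continue until time $\gamma_0^2\Theta$, which exceeds $\tau_r$ for small $r_0$.

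This produces an admissible measure $\mu^0+\eta^0$. By (A.5),

$$0\le\eta^0\le C_K\iota^{-1}\sqrt{\Gamma r_0}\,\lambda\le\lambda/8$$

for small $r_0$. Put $\lambda_\pm=\lambda/2\pm(\eta-\eta^0)$, so that $\lambda/4\le\lambda_\pm\le3\lambda/4$. Then

$$\nu=(\mu^0+\eta^0)+(\lambda_++\mathsf S\lambda_-)+(\mathsf S\lambda_++\mu^1).$$

The second term is admissible. To see this, draw $t$ from $\pi$ and stop at time $\gamma_0^2t$. Set $\Theta=t$ with probability $d\lambda_+/d\lambda$, and $\Theta=t^*$ otherwise.

In the first two terms, the stopping time is bounded given the initial draw. Each of them therefore integrates $e^y$ to its total mass. The same is then true of the third term. We check Lemma A.3 for this term after normalization, now allowing constants to depend on all parameters.

- Its $y$-marginal is bounded, by (A.4), (A.14), (A.15), (A.20) and the restriction $r\ge r_0$.
- Condition (i) holds for $\mathsf S\lambda_+$ by definition. It holds for $\mu^1$ because $v\asymp\langle y\rangle^{2-\kappa}$ when $r\ge r_0$.
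- For (ii), take $c_0\le1/(2K)$ and use $\lambda_+\ge\lambda/4$ and $t^*\ge t$. By (A.5), for $u\ge\langle y\rangle$,
$$\int_{u^{2-\kappa}/(2K)}^{u^{2-\kappa}/K}\pi(t)\,\ell_{\gamma_0^2t}(y)\,dt\ge c_Ke^{-C_Ku^\kappa}.$$
- For (iii), the tail of $\mu^1$ is controlled by (A.20). By (A.4) and the choice of $K$, the tail of $\mathsf S\lambda_+$ is $O(e^{-(C_2+1)|y|^\kappa})$. This is $O(|y|^{1-\kappa}m_1(y))$ by (A.21).

All three terms are admissible, and so is $\nu$. ■

**Proof of Theorem 3.** Fix $k\ne0$, and let $P(y,v)=E(e^k-e^{y-v/2+\sqrt vZ})^+$. This function is bounded and is smooth away from $(k,0)$. It satisfies

$$\partial_vP=\tfrac12(\partial_y^2-\partial_y)P=\tfrac12e^k\ell_v(k-y).$$

The process $(M_t-[M]_t/2,A_t)$ never equals $(k,0)$, because $A_t=0$ implies $V_t=0$. Itô's formula, localization and put-call parity give

$$O(k)=\frac12e^kE\int_0^T\varphi_{A_t}(k-M_t+V_t/2)\,dV_t.$$

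With $t(u)=\inf\{t:V_t>u\}$, this becomes

$$g(k)=\int_0^\infty g_u(k)\,du,\qquad g_u(k)=\frac12e^{k/2}E\left[1\{V>u\}\,\varphi_{A_{t(u)}}(k-M_{t(u)}+u/2)\right].$$

Since $A_{t(u)}\ge\bar\rho^2u$, each $g_u$ is entire, and $|g_u(a+ib)|\le g_u(a)e^{b^2/(2\bar\rho^2u)}$. The expectation in $g_u$ is the density of the log return at time $t(u)$ on the event $\{V>u\}$. By the Dambis–Dubins–Schwarz theorem, it is at most $\ell_u(k)$. Thus

$$0\le g_u(a)\le\tfrac12e^{-u/8}\varphi_u(a).$$

The weight $e^{b^2/(2\bar\rho^2u)}$ decreases in $u$. Given the total $\int g_u(a)du=g(a)$, the weighted integral is therefore largest when the upper bound is attained on $(0,w(a))$. This gives (6), and hence analyticity.

For (7), take logarithms in (6), note that equality holds at $b=0$, and compare the coefficients of $b^2$. Finally, $(\log g)''=(\log O)''$. ■

**Proof of Corollary 1.** Part (i) follows from Theorem 3, the identity theorem, and $f=e^{-k}(O''-O')$.

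For (ii), let $f_0=\ell_1$ and

$$f_1(x)=f_0(x)\left(1+1\{x<0\}\sum_{j=1}^3c_je^{-jx^2}\right).$$

The requirements $\int f_1=\int e^xf_1=1$ are two homogeneous linear equations in $(c_1,c_2,c_3)$. Choose a nonzero solution with $\sum|c_j|\le1/2$. Then $f_1$ satisfies Assumption 1 and (4) with $\kappa=2$, and Theorem 2 applies. ■

**Proof of Corollary 2.** Let $e_j$ be the orthonormal Legendre polynomials on $I$. By Markov's polynomial inequality, $\sup_I|e_j^{(l)}|\le C(1+j)^{2l+1/2}$ for $l\le2$. By (6), $O$ is analytic and bounded on a fixed complex neighborhood of $I$, uniformly over the models. Its Legendre coefficients $o_j$ therefore decay at a uniform geometric rate.

Put $\hat o_j=|I|n^{-1}\sum_iy_ie_j(k_i)$. Its standard deviation is $O((1+j)^{1/2}n^{-1/2})$, and its bias is $O((1+j)^{5/2}/n)$. Define

$$\hat f(x)=e^{-x}\sum_{j\le J}\hat o_j\,(e_j''-e_j')(x),\qquad J=\lceil C\log n\rceil.$$

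For large $C$, the truncation error is $O(1/n)$. The remaining expected uniform error is $O(J^6n^{-1/2}+J^8/n)$. ■

**Proof of Corollary 3.** In each case we verify Assumption 1 and (4).

(i) The density (see Gatheral and Jacquier, 2014) is

$$f(k)=\left[\left(1-\frac{kw'}{2w}\right)^2-\frac{w'^2}4\left(\frac1w+\frac14\right)+\frac{w''}2\right]\varphi_w(k+w/2),\qquad w=w(k).$$

On each component of $\mathcal C_1$, the function $w$ has a convergent Laurent expansion $\pm b_\pm z+O(1)$ for large $|z|$. The bracket therefore tends to $1/4-b_\pm^2/16>0$. So $U=-\log f$ is analytic there, with

$$U(z)=\pm\frac{(1\pm b_\pm/2)^2}{2b_\pm}\,z+\frac12\log(\pm z)+\text{const}+O(1/z).$$

Because $f$ is positive and real analytic, $U$ is also analytic near every compact real interval. Hence $|U''(z)|\le C\langle\mathrm{Re}\,z\rangle^{-2}$ on a narrow cone, and Taylor's formula gives (4) with $\kappa=1$. Both exponential decay rates are positive, and the right one equals $1+(1-b_+/2)^2/(2b_+)>1$. Thus Assumption 1 holds.

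(ii) The polynomial has no zeros on the closure of a narrow cone, so $(\log f)''$ is bounded there. Both requirements hold with $\kappa=2$.

(iii) We have $|f(a+ib)|\le f(a)e^{b^2/(2v_0)}$, where $v_0$ is the smallest component variance. In each tail, $f$ is comparable to a single component. Both requirements hold with $\kappa=2$. ■
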